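\documentclass[10pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{note}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Dynamic Pricing for Real Estate\\ When Sales Pay for Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pricing models for real estate (RE) fix in advance both the dates of the revenue goals and the growth of value with the development stage. We ask what happens when sales pay for construction, so that a missed goal postpones a stage and the value it adds. Our model is deterministic, with homogeneous objects, a strictly concave revenue rate and no intermediate sales goals. When stages take time, the joint choice of prices and dates can have exponentially many local optima. For piecewise constant demand and time value of money, and an efficiently computable revenue rate, we nevertheless solve it globally, up to an error $\varepsilon$ in the revenue and in the goals, in time polynomial in the input length and $\log(1/\varepsilon)$. When stages have no minimal duration, the problem is convex after a change of variable, and without intermediate deadlines it has an explicit pricing rule. When money is the only limit on construction, the purchase propensity is linear and there is no discounting, we find the exact worst-case loss from treating the growth of value as given.
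\end{abstract}

\section{Introduction}

Dynamic pricing of a limited stock over a fixed horizon is a central topic of revenue management \cite{TvR}. In the model of Gallego and van Ryzin \cite{GvR}, the price serves to ration the stock. For a property developer it also determines when cash arrives. The weight of this second role varies between markets. Kotsenko \cite{Kots} finds evidence that Israeli builders use presales to ease credit constraints, while Li and Chau \cite{LiChau} find this motive unimportant for listed developers in Hong Kong.

Besbes and Maglaras \cite{BM} expressed the need for cash by sales and revenue goals at fixed dates. They showed that the optimal price tracks the most stringent goal. Razumovskiy, Gerasimova and Karenin \cite{RGK} added variable demand, the time value of money (TVM), and a factor $\kappa(t)$ by which the value of an object grows with the development stage.

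In \cite{RGK} the goals and the function $\kappa(t)$ are separate inputs. Yet both can come from the same construction schedule: revenue is needed to pay for a stage, and value rises because that stage has been built. This leads to our question. \emph{How should a developer set prices if missing a revenue goal postpones the stage that the money was meant to pay for?}

Several lines of work touch this question. Finance-based scheduling \cite{EG} fits construction to the available cash by integer programming, but does not choose selling prices. In diffusion models of pricing \cite{RL,Kalish}, demand depends on cumulative sales, but there is no schedule. Wang \cite{Wang} steers a start-up to a financing milestone, with no stock to sell. We know of no earlier optimality guarantee for choosing the prices and the dates of the goals together.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:time} treats stages that take time, so that a delay is passed on to later stages. Section~\ref{sec:zero} treats the case in which lost time can be made up. Section~\ref{sec:num} gives two examples, and Section~\ref{sec:further} lists open questions.

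\subsection{Main results and contributions}

Our main result is a global algorithm for the joint problem with seasonal, that is piecewise constant, demand and TVM (Theorem~\ref{thm:main}). It applies to efficiently computable, strictly concave revenue rates, in particular to a linear purchase propensity. The error is at most $\varepsilon$ in the revenue and in each goal, and the running time is polynomial in the input length and $\log(1/\varepsilon)$. This holds although $3m$ stages can produce $2^m$ local optima.

The proof rests on an exchange of revenue between two plans whose schedules cross. Uncrossing is a classical idea in lattice programming \cite{Topkis}, in the theory of minimal configurations \cite{Aubry} and in fast dynamic programming \cite{SMAWK}. Those results do not apply directly, because our cost is not submodular in the dates (Remark~\ref{rem:sub}). We show that the exchange works for plans that never wait without need, and that this is enough.

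Secondly, for stages with no minimal duration we find a hidden convexity. If the only deadline is the end of the horizon, it gives a necessary and sufficient pricing rule (Theorem~\ref{thm:rule}). The developer should anticipate the value added by a stage for which the money arrives early, and should ignore the value added by a stage for which it arrives late.

Finally, suppose that only money limits construction, the propensity is linear and there is no discounting. A developer may forecast $\kappa(t)$ correctly and then price as if it were given. Theorem~\ref{thm:loss} determines exactly how much this can cost.

\section{Basic model}\label{sec:model}

We keep the market of \cite{RGK}. A stock $S>0$ of homogeneous objects is sold during $[0,T]$. The demand rate $\Lambda(t)\ge0$ and the TVM function $\varphi(t)>0$ are bounded and piecewise continuous. When the value factor is $\kappa(t)$ and the posted price is $\kappa(t)p(t)$, a share $x(t)=v(p(t))$ of the customers buy. We call $p(t)$ the \emph{base price}. Any growth of value that depends only on the calendar can be included in $\varphi$.

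We use the share as the control and put $r(x)=x\,v^{-1}(x)$. Let $x^*\le1$ be the share at the revenue-maximizing price. We assume that $r(0)=0$ and that $r$ is continuously differentiable, increasing and strictly concave on $[0,x^*]$. For the linear propensity $v(p)=a-bp$ with $0<a<2$ we have $r(x)=x(a-x)/b$ and $x^*=a/2$.

The project has $k$ consecutive stages. Stage $j$ is described by:
\begin{enumerate}
\item the cumulative revenue $R_j$ needed to pay for it, where $0\le R_1\le\dots\le R_k$;
\item the value factor $\kappa_j$ after it, where $1=\kappa_0\le\kappa_1\le\dots\le\kappa_k$;
\item a minimal duration $d_j\ge0$;
\item a planned date $\tau_j$ and a deadline $\bar\tau_j$, where $\tau_{j-1}+d_j\le\tau_j\le\bar\tau_j\le T$ and $\tau_0=0$.
\end{enumerate}
As in \cite{RGK}, the goals $R_j$ are measured in discounted money.

A \emph{plan} consists of a measurable function $x:[0,T]\to[0,x^*]$ and completion dates $t_1,\dots,t_k$. With $t_0=0$, they must satisfy
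\begin{gather}
\max(\tau_j,\;t_{j-1}+d_j)\le t_j\le\bar\tau_j,\label{eq:cal}\\
R(t_j)\ge R_j,\qquad\text{where}\quad R(t)=\int_0^t\varphi(s)\kappa(s)r(x(s))\Lambda(s)\,ds.\label{eq:cash}
\end{gather}
Here $\kappa(s)=\kappa_j$ if exactly $j$ stages are complete at time $s$. The problem is
\begin{equation}\label{eq:problem}
R(T)\to\max,\qquad \int_0^Tx(t)\Lambda(t)\,dt\le S,
\end{equation}
and we denote its value by $\OPT$.

If $S\le x^*\int_0^T\Lambda$, we may require the whole stock to be sold, since raising $x$ never lowers revenue. The case $\tau_j=\bar\tau_j$ is therefore the model of \cite{RGK} with revenue goals. We do not impose intermediate sales goals, except in Remark~\ref{rem:goals}.

We assume throughout that (\ref{eq:problem}) is feasible. The dates range over a compact set, the shares range over a weakly compact set, and revenue is upper semicontinuous because $r$ is concave. Hence optimal plans exist, and among them there is one with the least sales.

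\section{Stages that take time}\label{sec:time}

\begin{theorem}\label{thm:main}
Assume that $[0,T]$ is divided into $M$ seasons on which $\Lambda$ and $\varphi$ are constant. Let all data, including $x^*$ and $r'(0)$, be rational. Let $r$ map rationals to rationals and be computable in polynomial time, as it is for linear $v$. Then for every $\varepsilon\in(0,1)$ one can find, in time polynomial in the input length and $\log(1/\varepsilon)$, dates satisfying (\ref{eq:cal}) and a piecewise constant $x$ such that
\[
\int_0^Tx\Lambda\,dt\le S,\qquad R(t_j)\ge R_j-\varepsilon\ \text{ for all } j,\qquad R(T)\ge\OPT-\varepsilon.
\]
\end{theorem}

With fixed dates, variable demand causes no difficulty \cite[Theorem 1]{RGK}. Here it destroys convexity, since a stage that is late by a day may miss many customers or none. The problem is convex once the season of every date is known, but there are exponentially many ways to assign the seasons. We will show that polynomially many of them suffice.

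\subsection{Exchanging two plans}

This subsection uses only the assumptions of Section~\ref{sec:model}. For the algorithm it is convenient to let a plan start with an \emph{advance} $e\ge0$, which is added to $R(t)$ in (\ref{eq:cash}). We write $e_P$, $S_P$, $R_P(t)$, $\kappa_P(t)$ and $t^P_j$ for the advance, total sales, revenue, value factor and dates of a plan $P$.

Call a plan \emph{tight} if for every $j$
\[
t_j=\max(\tau_j,\;t_{j-1}+d_j)\qquad\text{or}\qquad R(t_j)=R_j.
\]
Any plan can be \emph{tightened} without changing its revenue curve or increasing its sales. For $j=1,2,\dots$ in turn, move $t_j$ to the earliest date allowed by (\ref{eq:cal}) and by the given curve $R$. This raises $\kappa(t)$, and we lower $x(t)$ so that $R$ stays the same.

\begin{lemma}\label{lem:exchange}
For tight plans $P$ and $Q$ there are plans $U=P\wedge Q$ and $L=P\vee Q$ with dates $\min(t_j^P,t_j^Q)$ and $\max(t_j^P,t_j^Q)$, respectively, such that $L$ is tight and
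\begin{gather*}
e_U+e_L=e_P+e_Q,\qquad S_U+S_L\le S_P+S_Q,\\
R_U(T)=\max(R_P(T),R_Q(T)),\qquad R_L(T)=\min(R_P(T),R_Q(T)).
\end{gather*}
\end{lemma}

\begin{proof}
The new dates satisfy (\ref{eq:cal}), and they give $\kappa_U=\max(\kappa_P,\kappa_Q)$ and $\kappa_L=\min(\kappa_P,\kappa_Q)$. If all dates of $P$ and $Q$ agree, we just order the two plans by final revenue.

Otherwise list the stages whose two dates differ, and call the plan with the earlier date the \emph{leader} of the stage. Split the list into maximal consecutive groups with the same leader. Cut $[0,T]$ at the earlier date of the first stage of each group, except for the first group. This gives one closed interval per group, and it contains both dates of every stage in the group. Inside this interval, the value factor of the leader is at least that of the other plan.

At a cut point the new leader has at least as much revenue as the old one. Indeed, let a group led by $Q$ start with stage $m$, and let the previous group be led by $P$. Then $t_{m-1}^P\le t_{m-1}^Q$, so
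\[
t_m^P>t_m^Q\ge\max(\tau_m,\;t_{m-1}^P+d_m).
\]
Since $P$ is tight,
\begin{equation}\label{eq:cut}
R_P(t_m^Q)\le R_P(t_m^P)=R_m\le R_Q(t_m^Q).
\end{equation}

\emph{Revenue curves.} Consider an interval $[u,u']$ led by $P$; the other case is symmetric. Put $\Delta=R_Q-R_P$ and
\[
D(t)=\Big(\min_{t\le s\le u'}\Delta(s)\Big)_+,\qquad R_U=R_P+D,\qquad R_L=R_Q-D.
\]
Since $0\le D\le\Delta_+$, both new curves lie between $R_P$ and $R_Q$. For $t<t'$ we have
\[
0\le D(t')-D(t)\le\max_{t\le s\le t'}\big(\Delta(t')-\Delta(s)\big)\le\int_t^{t'}(\Delta')_+\,ds.
\]
So $D$ is Lipschitz, and $0\le D'\le(\Delta')_+$ almost everywhere.

At $u'$ we have $D=\Delta_+$. By (\ref{eq:cut}) this also holds at $u$ if $u$ is a cut point. At these points $R_U=\max(R_P,R_Q)$ and $R_L=\min(R_P,R_Q)$. Thus the pieces join continuously and the final revenues are as claimed. We take $e_U=R_U(0)$ and $e_L=R_L(0)$, which preserves the sum of the advances.

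\emph{Sales.} Where $D'=0$, put $x_U=x_P$ and $x_L=x_Q$. Where $D'>0$ we have $\Lambda>0$, and we denote by $\alpha_P$, $\alpha_Q$, $\beta$ the ratios of $R_P'$, $R_Q'$, $D'$ to $\varphi\Lambda$. Then $\alpha_P+\beta\le\alpha_Q$. The function $g=r^{-1}$ is convex and increasing, and the new curves are produced by
\[
x_U=g\Big(\frac{\alpha_P+\beta}{\kappa_P}\Big),\qquad x_L=g\Big(\frac{\alpha_Q-\beta}{\kappa_Q}\Big).
\]
As $\kappa_P\ge\kappa_Q$, both arguments lie in $[0,\alpha_Q/\kappa_Q]$, so these shares are admissible. Now $x_U-x_P$ and $x_Q-x_L$ are the increments of $g$ over the intervals
\[
\Big[\frac{\alpha_P}{\kappa_P},\frac{\alpha_P+\beta}{\kappa_P}\Big]\qquad\text{and}\qquad\Big[\frac{\alpha_Q-\beta}{\kappa_Q},\frac{\alpha_Q}{\kappa_Q}\Big].
\]
The first interval is no longer than the second and starts no further to the right. By convexity $x_U+x_L\le x_P+x_Q$.

\emph{Goals.} At the later date of stage $j$ both $R_P$ and $R_Q$ are at least $R_j$. This settles the goals of $L$, and the goals of $U$ at stages with equal dates. If stage $j$ is led by $P$, then $R_U(t_j^P)\ge R_P(t_j^P)\ge R_j$, and similarly for $Q$.

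\emph{Tightness of $L$.} Suppose that $t_j^L>\max(\tau_j,t_{j-1}^L+d_j)$ and, say, $t_j^L=t_j^Q$. The same strict inequality then holds for $Q$, so $R_Q(t_j^L)=R_j$. If $t_j^P<t_j^Q$, the date $t_j^L$ lies in an interval led by $P$, where $R_L\le R_Q$. If $t_j^P=t_j^Q$, then also $R_P(t_j^L)=R_j$, and $R_L$ lies between the two curves. In both cases $R_L(t_j^L)=R_j$.
\end{proof}

\begin{cor}
Let (\ref{eq:problem}) be feasible for two stocks $S>S'$. Then there are optimal plans for them such that no stage is completed later with the stock $S$ than with the stock $S'$.
\end{cor}
\begin{proof}
Take tight optimal plans $P$ for $S$ and $Q$ for $S'$, each with the least possible sales. The plans $U$ and $L$ have no advance and the same final revenues as $P$ and $Q$, respectively. Hence $S_U\ge S_P$ and $S_L\ge S_Q$. By Lemma~\ref{lem:exchange} both are equalities, so $U$ and $L$ are optimal.
\end{proof}

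\begin{note}\label{rem:sub}
Tightness is essential. Let $v(p)=1-p$, $\Lambda=\varphi=1$, $T=4$, $\kappa_1=2$, $\kappa_2=3$ and $R_1=R_2=0$. The dates $(0,3)$ and $(1,2)$ both allow the revenue $9/4$, while the dates $(1,3)$ allow at most $2$. So the least sales needed for a given revenue are not a submodular function of the dates.
\end{note}

\subsection{Convex subproblems}

We now adopt the assumptions of Theorem~\ref{thm:main}. As in \cite{RGK}, we use the dual problem of minimizing sales for a given revenue $y\ge R_k$. Add a stage $n=k+1$ with $R_n=y$, $\kappa_n=\kappa_k$, $d_n=0$ and $\tau_n=\bar\tau_n=T$. Fix a weight $H\ge1$, and define the \emph{cost} of a plan as its sales plus $He$. Let
\[
B=\max\Big(1,\ \max_t\,\varphi(t)\kappa_k\,r'(0)\max(1,\Lambda(t))\Big).
\]
This number bounds both the revenue per unit of time and the revenue per unit sold.

A \emph{$j$-plan} is a plan for the project made of the first $j$ stages. It can be made tight without changing $t_j$ or raising the cost. To do so, replace $R$ by $\min(R,R_j)$ and tighten the first $j-1$ dates.

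Let $I_1,\dots,I_M$ be the seasons, taken as closed intervals in their natural order. A \emph{label} of a $j$-plan is a vector $c\in\{1,\dots,M\}^{j-1}$ with $t_i\in I_{c_i}$ for all $i<j$. Labels are ordered coordinatewise. If $P$ and $Q$ have labels $c$ and $c'$, then $P\wedge Q$ and $P\vee Q$ have the labels $c\wedge c'=\min(c,c')$ and $c\vee c'=\max(c,c')$. A strictly increasing sequence of labels has at most $N=nM$ terms.

For $\theta\in[\tau_j,\bar\tau_j]$, let $F_c(\theta)$ be the least cost of a $j$-plan with label $c$ and $t_j=\theta$, or $+\infty$ if there is none. Put $V_j(\theta)=\min_cF_c(\theta)$. This is finite, since the dates $\tau_1,\dots,\tau_{j-1},\theta$ are feasible with a large advance.

\begin{lemma}\label{lem:convex}
If $F_c(\theta)$ is finite, it is attained. In time polynomial in the length of the data and $\log(1/\delta)$, one can decide whether it is finite and find a rational plan that attains it within $\delta$. Moreover, for $\theta\le\theta'$,
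\begin{equation}\label{eq:lip}
F_c(\theta')\le F_c(\theta),\qquad V_j(\theta)\le V_j(\theta')+HB(\theta'-\theta).
\end{equation}
\end{lemma}
\begin{proof}
For a fixed label and $t_j=\theta$, the length $\ell_{im}$ of $[t_i,t_{i+1}]\cap I_m$ is an affine function of the dates, for $0\le i<j$. Let $s_{im}\in[0,x^*\Lambda_m\ell_{im}]$ be the sales in this period. By Jensen's inequality it is best to use a constant share there, which yields the revenue
\[
z_{im}=\varphi_m\kappa_i\,\Lambda_m\ell_{im}\;r\Big(\frac{s_{im}}{\Lambda_m\ell_{im}}\Big),
\]
read as $0$ if $\Lambda_m\ell_{im}=0$. This is a concave Lipschitz function of $(s_{im},\ell_{im})$. So $F_c(\theta)$ is the minimum, over a bounded rational polytope of dates and sales, of the convex function
\[
\sum_{i,m}s_{im}+H\max_{l\le j}\Big(R_l-\sum_{i<l}\sum_mz_{im}\Big)_+.
\]
Emptiness of the polytope is a linear program. The ellipsoid method minimizes a polynomial-time computable convex function with a known Lipschitz constant over such a polytope, within $\delta$, in the stated time \cite[Chapters 4 and 6]{GLS}.

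For the first inequality in (\ref{eq:lip}), stop selling at $\theta$ and postpone $t_j$ to $\theta'$. For the second, take a plan with $t_j=\theta'$ and replace each $t_i$ by $\max(\tau_i,\,t_i-\theta'+\theta)$. This preserves (\ref{eq:cal}) and does not lower $\kappa(t)$. An extra advance $B(\theta'-\theta)$ restores all the goals.
\end{proof}

\subsection{The algorithm}

Call a list of labels \emph{$\delta$-accurate for stage $j$} if for every $\theta\in[\tau_j,\bar\tau_j]$ it contains a label $c$ with $F_c(\theta)\le V_j(\theta)+\delta$. The algorithm builds such lists stage by stage. Each step first extends the earlier lists and then shortens the result.

\begin{lemma}\label{lem:extend}
Given $\delta$-accurate lists of at most $N$ labels for the stages $1,\dots,j-1$, one can build in polynomial time a $\delta$-accurate list of at most $nN^2$ labels for stage $j$.
\end{lemma}
\begin{proof}
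For $i<j$ and $\sigma\in[\tau_i,\bar\tau_i]$, consider the dates
\begin{equation}\label{eq:run}
t_i=\sigma,\qquad t_l=\max(\tau_l,\;t_{l-1}+d_l)\quad(i<l<j),
\end{equation}
as long as they lie in $[0,T]$. Assign to each date the first season that contains it. The dates are nondecreasing in $\sigma$, so at most $N$ vectors of seasons occur. They are found by sorting the values of $\sigma$ at which some $\sigma+d_{i+1}+\dots+d_l$, $i\le l<j$, is the end of a season. Append each of these vectors to each label in the list for stage $i$. Do this for all $i<j$, and add a label of the dates $\tau_1,\dots,\tau_{j-1}$.

To check the accuracy, take a tight $j$-plan with $t_j=\theta$ and cost $V_j(\theta)$. If $t_l=\max(\tau_l,t_{l-1}+d_l)$ for all $l<j$, these dates are $\tau_1,\dots,\tau_{j-1}$ and we are done. Otherwise let $i<j$ be the last index where this equality fails. Then $R(t_i)=R_i$, and (\ref{eq:run}) holds.

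The part of the plan before $t_i$ is an $i$-plan, so it costs at least $V_i(t_i)$. Replace it by an $i$-plan with the same last date, a listed label and cost at most $V_i(t_i)+\delta$. The revenue at $t_i$ does not fall, so the later goals still hold. The resulting plan has a label in the new list.
\end{proof}

\begin{lemma}\label{lem:prune}
Given a $\delta$-accurate list for stage $j$, one can build a $7N\delta$-accurate list of at most $N$ labels. The time is polynomial in the size of the given list, the length of the data and $\log(1/\delta)$.
\end{lemma}
\begin{proof}
Define the \emph{excess} of a $j$-plan as its cost minus $V_j(t_j)$. It is nonnegative. The exchange of Lemma~\ref{lem:exchange} only permutes the two last dates. Hence, for tight $P$ and $Q$,
\begin{equation}\label{eq:excess}
\operatorname{ex}(P\wedge Q)+\operatorname{ex}(P\vee Q)\le\operatorname{ex}(P)+\operatorname{ex}(Q).
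\end{equation}

To \emph{probe} a date, we solve the convex programs of all given labels at this date within $\delta$, take the cheapest plan, make it tight and record a label of the result. The tight plan has excess at most $2\delta$. Its dates can be computed exactly, because the revenue curve is rational and piecewise linear.

We sweep $[\tau_j,\bar\tau_j]$ from left to right. In round $i$ we hold a date $\theta$ and a label $c$ such that some tight plan $P$ has last date $\theta$, label $c$ and excess at most $2i\delta$. The plan $P$ itself need not be computed. The first round starts from a probe of $\tau_j$.

In each round we put $c$ on the new list. Call a probed date \emph{low} if its recorded label is at most $c$, and \emph{high} otherwise. We claim that if $\theta'\ge\theta$ is low, then
\begin{equation}\label{eq:between}
F_c(s)\le V_j(s)+(4i+2)\delta\qquad\text{for all }s\in[\theta,\theta'].
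\end{equation}
Let $Q$ be the probed plan at $\theta'$, and let $X$ be a tight plan with last date $s$ and zero excess. By Lemma~\ref{lem:exchange} and (\ref{eq:excess}):
\begin{itemize}
\item $P\vee X$ is tight, with last date $s$, a label at least $c$ and excess at most $2i\delta$;
\item $P\vee Q$ is tight, with last date $\theta'$, label $c$ and excess at most $(2i+2)\delta$.
\end{itemize}
So $(P\vee X)\wedge(P\vee Q)$ has last date $s$, label $c$ and excess at most $(4i+2)\delta$. This proves (\ref{eq:between}). The bound also holds at $s=\theta$ without any probe, because of $P$.

Now probe $\bar\tau_j$. If it is low, then (\ref{eq:between}) covers all remaining dates and we stop. Otherwise bisect $[\theta,\bar\tau_j]$. Keep a left end $\theta^-$ that is low or equal to $\theta$, and a right end $\theta^+$ that is high, until $\theta^+-\theta^-\le\delta/(HB)$. This does not require the outcomes of the probes to be monotone. For $s\in[\theta^-,\theta^+]$, (\ref{eq:lip}) and (\ref{eq:between}) give
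\[
F_c(s)\le F_c(\theta^-)\le V_j(s)+(4i+3)\delta.
\]
Thus $c$ has error at most $(4i+3)\delta$ on all of $[\theta,\theta^+]$.

Let $Q^+$ be the probed plan at $\theta^+$ and $c^+$ its label. The next round starts with the date $\theta^+$ and the label $c\vee c^+$. The plan $P\vee Q^+$ has the required properties. Since $\theta^+$ is high, the label has strictly increased. So there are at most $N$ rounds, and the error is at most $(4N+3)\delta\le7N\delta$. The total number of bisection steps is polynomial, and so is the length of every probed date.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=\varepsilon/(3B)$, $H=(S+1)/\gamma$ and $\delta=\gamma/(2(7N)^n)$. For a given $y$, apply Lemmas~\ref{lem:extend} and~\ref{lem:prune} for $j=1,\dots,n$. The list for stage $j$ is $(7N)^j\delta$-accurate. Solving the programs of the last list within $\delta$ gives a plan of cost at most $V_n(T)+\gamma$. Only labels pass from one stage to the next, and $\log(1/\delta)$ is polynomial, so this takes polynomial time.

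Accept $y$ if the cost found is at most $S+\gamma$. Every $y\in[R_k,\OPT]$ is accepted, and $\OPT\le BT$. Bisection on $[R_k,BT+1]$ therefore finds an accepted $y\ge\OPT-\gamma$. Its plan sells at most $S+\gamma$ and has an advance of at most $(S+\gamma)/H\le\gamma$.

Remove the advance, and stop selling when the stock $S$ is gone. This lowers $R(t)$ by at most $\gamma+B\gamma$ at every $t$. Since $2\gamma+B\gamma\le\varepsilon$, the theorem follows.
\end{proof}

\section{When lost time can be made up}\label{sec:zero}

We return to general $\Lambda$, $\varphi$ and $r$, and assume that $d_j=0$ for all $j$. A late stage then does not hold up the next one, provided the money for both is there. For a given $x$ it is best to complete each stage as soon as its planned date has come and its goal is met, since this only increases later revenue. We always use these dates, so a plan is determined by $x$.

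For $\lambda>0$ let $x_\lambda(t)$ be the maximizer of $\varphi(t)r(x)-\lambda x$ on $[0,x^*]$. For linear $v$ its base price is $\frac12\big(a/b+\lambda/\varphi(t)\big)$, capped at $a/b$. This is the price curve of \cite{RGK} for $\kappa\equiv1$ and $q=-\lambda$. Put $\rho_j=\kappa_{j-1}/\kappa_j$ and $\tau_{k+1}=T$. We identify shares that agree almost everywhere on $\{\Lambda>0\}$.

\begin{theorem}\label{thm:rule}
Let $d_j=0$ and $\bar\tau_j=T$ for all $j$, and let $S<x^*\int_0^T\Lambda$. The optimal $x$ is unique. A function $x$ is optimal if and only if it sells exactly $S$ and equals $x_{\lambda_i}$ on $[\tau_i,\tau_{i+1})$, $0\le i\le k$, for some $\lambda_0,\dots,\lambda_k>0$ such that
\begin{equation}\label{eq:rule}
\frac{\lambda_j}{\lambda_{j-1}}\in
\begin{cases}
\{\rho_j\} & \text{if } R(\tau_j)>R_j,\\
[\rho_j,1] & \text{if } R(\tau_j)=R_j,\\
\{1\} & \text{if } R(\tau_j)<R_j.
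\end{cases}
\end{equation}
\end{theorem}

The first case is the adjustment that \cite{RGK} makes when $\kappa$ grows. In the last case there is no adjustment, either at the planned date or at the actual one. For constant $\varphi$ the base price never rises. With rigid dates, in contrast, it can jump upwards after a goal that forced a discount.

\begin{proof}
Let $j(y)$ be the number of goals with $R_j\le y$. On $[\tau_i,\tau_{i+1})$ the value factor is $\kappa_{\min(i,\,j(R(t)))}$. Define
\[
G_i(y)=\int_0^y\frac{dz}{\kappa_{\min(i,\,j(z))}},\qquad A_j=G_k(R_j),
\]
and put $Y(t)=G_i(R(t))$, where $i\le k$ is the last index with $\tau_i\le t$. Between the planned dates,
\begin{equation}\label{eq:Y}
Y'(t)=\varphi(t)r(x(t))\Lambda(t).
\end{equation}
The functions $G_{j-1}$ and $G_j$ agree up to $R_j$, where both equal $A_j$. Beyond $R_j$ their slopes are $1/\kappa_{j-1}$ and $1/\kappa_j$. So at $\tau_j$ the value $Y$ is replaced by
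\[
h_j(Y)=\min\big(Y,\ A_j+\rho_j(Y-A_j)\big).
\]
The map $h_j$ is concave and strictly increasing. Hence $Y(t)$ is a concave functional of $x$ for every $t$. Maximizing $R(T)$ is the same as maximizing $Y(T)=G_k(R(T))$. As the problem is feasible, a maximizer has $R(T)\ge R_k$ and completes the project.

Write $Z_i=\int_{\tau_i}^{\tau_{i+1}}\varphi\, r(x)\Lambda\,dt$ and $Y_0=0$. We obtain the convex program of maximizing $Y_k+Z_k$ over $x$ and $Y_1,\dots,Y_k$, subject to $\int_0^Tx\Lambda\le S$ and
\[
Y_j\le Y_{j-1}+Z_{j-1},\qquad Y_j\le A_j+\rho_j(Y_{j-1}+Z_{j-1}-A_j).
\]
At an optimum $Y_j=h_j(Y_{j-1}+Z_{j-1})$. All constraints are strict for $x=0$ and suitable $Y_j$. Therefore the Lagrange conditions are necessary and sufficient \cite[Chapter 8]{Lu}.

Let $\lambda,\mu_j,\nu_j\ge0$ be the multipliers of the constraints in the order written. The coefficients of the $Z_i$ in the Lagrangian are $w_k=1$ and $w_{j-1}=\mu_j+\rho_j\nu_j$. Stationarity in $Y_j$ says that $w_j=\mu_j+\nu_j$, so all $w_i$ are positive. On $[\tau_i,\tau_{i+1})$ the share maximizes $w_i\varphi r(x)-\lambda x$. If $\lambda=0$, then $x\equiv x^*$, which exceeds the stock. Thus $\lambda>0$, the stock is sold out, and $x=x_{\lambda_i}$ with $\lambda_i=\lambda/w_i$. Moreover,
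\[
\frac{\lambda_j}{\lambda_{j-1}}=\frac{\mu_j+\rho_j\nu_j}{\mu_j+\nu_j}\in[\rho_j,1].
\]
If $\rho_j<1$, complementary slackness gives $\mu_j=0$ when $R(\tau_j)>R_j$, and $\nu_j=0$ when $R(\tau_j)<R_j$. This proves (\ref{eq:rule}).

Conversely, given (\ref{eq:rule}), put $\lambda=\lambda_k$ and $w_i=\lambda/\lambda_i$. The two equations for $\mu_j,\nu_j$ then have a nonnegative solution satisfying complementary slackness, so $x$ is optimal. Finally, all optimal solutions maximize the same Lagrangian, which is strictly concave in $x$. This gives uniqueness.
\end{proof}

\begin{note}\label{rem:goals}
An earlier deadline is the constraint $Y(\bar\tau_j)\ge A_j$, and a sales goal is linear in $x$. So for $d_j=0$ the problem remains convex with both kinds of constraints.
\end{note}

\begin{cor}\label{cor:ignore}
If, in addition to the assumptions of Theorem~\ref{thm:rule}, $\tau_j=0$ for all $j$, then the optimal share is a single curve $x_\lambda$ that sells the stock. It depends neither on the goals $R_j$ nor on the factors $\kappa_j$.
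\end{cor}
\begin{proof}
Only the interval $[\tau_k,T)$ is nonempty.
\end{proof}

In this special case (\ref{eq:Y}) is the separation of variables familiar from diffusion models \cite{RL,Kalish}. The new point in Theorem~\ref{thm:rule} is that the calendar enters through the concave maps $h_j$.

\subsection{The loss from taking $\kappa(t)$ as given, for linear $v(p)$}

In the third simulation of \cite{RGK}, ignoring the future growth of $\kappa$ loses revenue. Corollary~\ref{cor:ignore} says that ignoring it is optimal when only money limits construction. We now measure the cost of anticipating it.

Call a plan \emph{self-confirming} if its $x$ maximizes revenue for the stock $S$ when the plan's own $\kappa(t)$ is treated as a fixed function of time and no intermediate goals are imposed. The developer's forecast of $\kappa$ is then correct, and the prices are optimal for that forecast.

\begin{theorem}\label{thm:loss}
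Let $v$ be linear, $\varphi\equiv1$, $R_1>0$ and $\kappa_k\le K$. Let $\tau_j=d_j=0$ and $\bar\tau_j=T$ for all $j$. Then every self-confirming plan satisfies
\[
\frac{\OPT}{R(T)}\le
\begin{cases}
\dfrac{2K}{K+1} & \text{if } 1\le K\le1+\sqrt2,\\[2mm]
1+(3-2\sqrt2)K & \text{if } K\ge1+\sqrt2.
\end{cases}
\]
For every $K$ this bound is the best possible, already with two stages.
\end{theorem}
\begin{proof}
Rescale so that $r(x)=x(1-x)$ and $\int_0^T\Lambda=1$, and write $\mathbb E$ for the average with weight $\Lambda$. A self-confirming plan has $x=\frac12(1-\lambda/\kappa)_+$ for some $\lambda\ge0$. If $\lambda=0$, then $x\equiv x^*$ and the plan is optimal. Otherwise $\mathbb Ex=S<1/2$. Also $\lambda<1$, because the first stage is paid for by sales at $\kappa=1$.

By (\ref{eq:Y}) and Corollary~\ref{cor:ignore}, we have $G_k(R(T))=\mathbb E\,r(x)$ and $G_k(\OPT)=r(S)$. Put $x_0=(1-\lambda)/2$. Since $G_k'\ge1/K$,
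\begin{equation}\label{eq:var}
\OPT-R(T)\le K\big(r(S)-\mathbb E\,r(x)\big)=K\operatorname{Var}x\le K\,\mathbb E(x-x_0)^2.
\end{equation}
At every moment,
\[
\frac{(x-x_0)^2}{\kappa\,r(x)}=\frac{\lambda^2(\kappa-1)^2}{\kappa(\kappa^2-\lambda^2)}\le\frac{\kappa-1}{\kappa(\kappa+1)}=:\psi(\kappa).
\]
As $R(T)=\mathbb E\,\kappa r(x)$, the ratio $\OPT/R(T)$ is at most $1+K\max_{[1,K]}\psi$. The function $\psi$ increases up to $1+\sqrt2$, where it equals $3-2\sqrt2$, and then decreases. This gives the bound.

For sharpness let $K>1$ and $T=\Lambda=1$. Take $\kappa_1=\min(K,1+\sqrt2)$, $\kappa_2=K$ and $\lambda,\eta\in(0,1)$. Use the share $x_0$ until time $1-\eta$, and the share $x_1=\frac12(1-\lambda/\kappa_1)$ afterwards. Let $S$ be the resulting sales, and put
\[
R_1=(1-\eta)r(x_0),\qquad R_2=R_1+\eta\kappa_1r(x_1).
\]
This plan is self-confirming, and $R(T)=R_2$. The first inequality in (\ref{eq:var}) is an equality, so
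\[
\frac{\OPT}{R(T)}=1+\frac{K\eta(1-\eta)(x_1-x_0)^2}{R_2}.
\]
Letting $\lambda\to1$ and then $\eta\to0$, we obtain $1+K\psi(\kappa_1)$.
\end{proof}

\section{Numerical Illustrations}\label{sec:num}

Both examples use $v(p)=1-p$ and $\varphi\equiv1$, and both can be checked by hand.

The first example shows the value of being allowed to be late. Let $\Lambda=1$, $T=2$ and $S=0.5$. There is one stage, with $d_1=0$, $\tau_1=1$, $R_1=0.24$ and $\kappa_1=1.25$. If the date is rigid, the goal forces the share $0.4$ in the first period and leaves $0.1$ for the second. If the date may slip, the constant share $0.25$ satisfies (\ref{eq:rule}) and earns about $16\%$ more.
\begin{center}
\begin{tabular}{l|cccc}
 & date $t_1$ & price before & price after & revenue\\\hline
$\bar\tau_1=1$ & $1$ & $0.6$ & $1.125$ & $0.3525$\\
$\bar\tau_1=2$ & $1.28$ & $0.75$ & $0.9375$ & $0.40875$
\end{tabular}
\end{center}

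The second example has $3m$ stages and at least $2^m$ local optima. The stock is $S=m$. The horizon consists of $m$ blocks of length $9$, followed by a final period of length $4m$ with $\Lambda=1$. Measuring time from the start of a block, we let $\Lambda=1$ on $[0,4]\cup[6,7]\cup[8,9]$ and $\Lambda=0$ elsewhere. Block $i=0,\dots,m-1$ contains three stages.
\begin{center}
\begin{tabular}{c|cccc}
stage & allowed dates & duration & increase of the goal & value factor\\\hline
first & $[1,4]$ & $0$ & $0.09\cdot4^i$ & $4^i$\\
second & $[5,8]$ & $4$ & $0$ & $2\cdot4^i$\\
third & $\{9\}$ & $0$ & $0.32\cdot4^i$ & $4^{i+1}$
\end{tabular}
\end{center}
Fix the date $\sigma_i$ of the first stage in each block. The second stage is best completed at $\sigma_i+4$. The demand left in the block after that is $\omega(\sigma_i)$, where $\omega(\sigma)$ equals $2$ on $[1,2]$, $4-\sigma$ on $[2,3]$, and $1$ on $[3,4]$.

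For these dates, use constant shares on $[0,\sigma_i]$ and $[\sigma_i+4,9]$ that just meet the goals, and sell nothing in between. Spread the remaining stock evenly over the final period. In block $i$ the marginal revenue $\kappa r'(x)$, divided by $4^i$, lies in $[0.8,1)$ on the first interval, equals $1$ in the pause, and lies in $[1.2,2)$ on the last interval. In the final period the marginal revenue exceeds $2\cdot4^{m-1}$. So along the selling periods it rises only across binding goals, and in each pause it is below its next level. These are the Lagrange conditions of the convex problem with fixed dates, so the shares are optimal for these dates.

The best revenue is therefore a strictly decreasing function of the sales $\sum_if(\sigma_i)$ made in the blocks, where
\[
f(\sigma)=\Phi(\sigma,0.09)+\Phi(\omega(\sigma),0.16),\qquad \Phi(\ell,u)=\tfrac12\big(\ell-\sqrt{\ell^2-4\ell u}\big).
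\]
We have $f(2)\approx0.270$, $f(3)\approx0.293$ and $f(4)\approx0.292$, and $f$ decreases on $[3,4]$. So $f$ has one local minimum in $[1,3)$ and a worse one at $4$. Choosing one of the two in each block gives $2^m$ local optima, and only one of these is global.

\section{Further directions}\label{sec:further}

We have let the schedule respond to the revenue while keeping the market of \cite{RGK}. Several extensions remain open.
\begin{itemize}
\item \textit{Sales goals with positive durations.} Lemma~\ref{lem:exchange} controls the combined sales of two plans, but not the sales of each plan by a given date. We do not know whether Theorem~\ref{thm:main} holds with intermediate sales goals.
\item \textit{Bills in nominal money.} If the price of a stage is fixed in nominal terms, a delay also lowers its discounted cost. The goals then depend on the dates.
\item \textit{Parallel works.} Our exchange uses the fact that the stages form a single chain. A project with several buildings must also decide which of them receives the money first.
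\end{itemize}

\end{document}
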